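\documentclass{llncs}
\usepackage{amssymb, amsmath}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Seeding Rival Opinions on a Directed Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Johnson, George, and D'Souza that their network influence game can fail to have a pure Nash equilibrium, for any number $m \geq 2$ of players and any common seed budget. The network is a directed cycle, opinions are updated once, and the budgets may even be unequal. This proof needs the small opinion $\varepsilon$ held by unseeded nodes to be below $1/m^2$; the same method on a second network covers every $\varepsilon < 1/m$. We also show that the companion claim, that consensus guarantees a pure equilibrium, is false as stated. For two players, that guarantee holds exactly when the budgets are equal.
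\end{abstract}

\section{Introduction}
\label{sec:intro}
A campaign that can reach only a few people must rely on their social ties to carry its message further. Choosing those people is the \emph{influence maximization problem} \cite{Kempe}. When rival campaigns choose at the same time, the problem becomes a game \cite{Bharathi,Alon}, and a basic question is whether some choice of seeds leaves every campaign content.

Johnson, George, and D'Souza \cite{JGD} ask this question for the \emph{network influence game} (NIG), where opinions spread by DeGroot averaging \cite{DeGroot} for $T$ steps. Their main theorem \cite[Proposition~2]{JGD} says that, for all $m \geq 2$ and $b \geq 1$, some NIG with $m$ players of budget $b$ has no pure Nash equilibrium. Theirs is the only earlier proof we know. It takes a ring in which each node points to the next $b$, attaches two auxiliary nodes to each ring node, and runs the dynamic for $b$ steps. It then rests on three assertions about best responses, for which the utility comparisons are left to the reader: auxiliary nodes are never chosen, rivals' seeds are never chosen, and a certain exchange of seeds is always profitable.

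In this note we prove the theorem with a plain directed cycle and a single step, and without determining any best response. Each player has an explicit reply, which puts one seed just downstream of a rival and spaces out the rest. The utilities these replies guarantee add up to more than the total available. The argument also handles unequal budgets, a case that \cite{JGD} defers to a full version. The opinion of an unseeded node is specified in \cite{JGD} only as a small constant $\varepsilon \ll 1/m$, and the cycle works whenever $\varepsilon < 1/m^2$. So that nothing depends on how ``small'' is read, we add a variant for all $\varepsilon < 1/m$.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:influence} derives the one identity we need. Section~\ref{sec:consensus} gives a three-node counterexample to the claim \cite[Proposition~1]{JGD} that equilibria always exist at consensus, and corrects it for two players. The main proof is in Section~\ref{sec:general} and can be read directly after Section~\ref{sec:model}. Section~\ref{sec:range} contains the variant, and Section~\ref{sec:discussion} discusses related arguments and open questions.

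\section{Model}
\label{sec:model}
We use the model of \cite{JGD}. There are $m \geq 2$ players with positive integer budgets $b_1, \dots, b_m$, whose sum we call $\beta$. The network is a strongly connected digraph $G = (V,E)$ on $n$ nodes. Its edges have positive weights $w(u,v)$, and the weights entering each node sum to one. Player $i$ chooses a set $s_i \subseteq V$ of at most $b_i$ seeds. For a profile $s = (s_1, \dots, s_m)$, let $V_s = \bigcup_i s_i$.

At time $t$, node $v$ holds opinions $\x^v(t) = (x^v_1(t), \dots, x^v_m(t))$ of the players. Fix $0 < \varepsilon < 1/m$. If $m_v$ players seed $v$, then
\[
x^v_i(0) = \begin{cases}
1/m_v & \text{if } v \in s_i,\\
0 & \text{if } v \in V_s \setminus s_i,\\
\varepsilon & \text{if } v \notin V_s.
\end{cases}
\]
Thus the total $|\x^v(0)|_1$ is $1$ at a seed and $\eta := m\varepsilon < 1$ elsewhere. Given a parameter $0 < \alpha < 1$, opinions evolve by
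\[
x^v_i(t) = (1-\alpha)\, x^v_i(t-1) + \alpha \sum_{u : (u,v) \in E} w(u,v)\, x^u_i(t-1).
\]
We write $\Gamma = (\gamma_{vu})$ for the stochastic matrix of this update. After $T$ steps, player $i$ receives the utility
\[
\pi_i(s) = \frac{1}{n} \sum_{v \in V} \frac{x^v_i(T)}{|\x^v(T)|_1}.
\]
The utilities always sum to one. An \emph{equilibrium} will mean a pure Nash equilibrium, that is, a profile in which no player gains by changing only their own seed set.

\subsection{Influence}
\label{sec:influence}
Let $c^u_v$ be the $(v,u)$ entry of the $T$th power of $\Gamma$, so that $\x^v(T) = \sum_u c^u_v\, \x^u(0)$. Given a profile, define the \emph{influence} of a node $u$, and of a set $U$ of nodes, by
\[
P(u) = \sum_{v \in V} \frac{c^u_v}{|\x^v(T)|_1}, \qquad P(U) = \sum_{u \in U} P(u).
\]

\begin{lemma}
\label{lem:influence}
If $s_i$ is disjoint from the set $R = \bigcup_{j \neq i} s_j$ of rival seeds, then
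\[
n\,(m\pi_i(s) - 1) = (m-1)\,P(s_i) - P(R).
\]
\end{lemma}

\begin{proof}
By linearity of the dynamic,
\[
n\,(m\pi_i(s) - 1) = \sum_v \frac{m x^v_i(T) - |\x^v(T)|_1}{|\x^v(T)|_1}
= \sum_u \bigl(m x^u_i(0) - |\x^u(0)|_1\bigr) P(u).
\]
The coefficient of $P(u)$ is $m-1$ on $s_i$, is $-1$ on $R$, and is $0$ elsewhere. \qed
\end{proof}

Influence is easy to compute when each node averages just two opinions. Suppose that $v$ gives weight $c^u_v = \lambda \in (0,1)$ to a seed $u$ and weight $1-\lambda$ to another node $u'$. If $u'$ is seeded, then $v$ contributes $\lambda$ to $P(u)$. If not, it contributes
\begin{equation}
\label{eq:h}
\frac{\lambda}{\lambda + (1-\lambda)\eta} = \lambda + h(\lambda),
\qquad \text{where } h(\lambda) = \frac{\lambda(1-\lambda)(1-\eta)}{\lambda + (1-\lambda)\eta} > 0.
\end{equation}

\section{On the Non-Existence of Pure Nash Equilibrium}
\label{sec:nash}
The non-existence proofs in this section use a standard fact about constant-sum games. Suppose that each player $i$, on seeing the rivals' seeds, can always secure more than some target $\tau_i$, and that the targets sum to one. Then there is no equilibrium, because in every profile some player $i$ earns at most $\tau_i$.

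\subsection{At Consensus}
\label{sec:consensus}
A game is \emph{at consensus} if $c^u_v = c^u$ does not depend on $v$, so that all nodes end with the same opinions. Proposition~1 of \cite{JGD} asserts that every such game has an equilibrium. Part (ii) below refutes this.

\begin{proposition}
\label{prop:consensus}
Let $m = 2$ and $0 < \varepsilon < 1/2$.
\begin{enumerate}
\item[(i)] If $b_1 = b_2$, then every NIG at consensus has an equilibrium.
\item[(ii)] If $b_1 > b_2$, take the complete digraph on $n = b_1 + b_2$ nodes, with edge weights $1/(n-1)$ and $\alpha = 1 - 1/n$. For every $T \geq 1$, this NIG is at consensus and has no equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $c(U) = \sum_{u \in U} c^u$. At consensus, the lead of player $1$ is
\[
\pi_1(s) - \pi_2(s) = \frac{c(s_1) - c(s_2)}{c(V_s) + \eta\,(1 - c(V_s))}.
\]
For (i), let both players choose the same feasible set $U$ maximizing $c(U)$. Each earns $1/2$, and a player who deviates earns at most $1/2$.

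For (ii), every entry of $\Gamma$ is $1/n$, so the game is at consensus with $c^u = 1/n$. Against any $s_2$, player $1$ can choose $b_1$ nodes that include $s_2$. This gives a lead of at least
\[
\frac{b_1 - b_2}{b_1 + \eta b_2} > \frac{b_1 - b_2}{b_1 + b_2}.
\]
Against any $s_1$, player $2$ can choose $b_2$ nodes outside $s_1$. This holds the lead to at most
\[
\max\left\{0,\ \frac{|s_1| - b_2}{|s_1| + b_2}\right\} \leq \frac{b_1 - b_2}{b_1 + b_2}.
\]
An equilibrium would have to satisfy both bounds, which is impossible. \qed
\end{proof}

The smallest example has three nodes and budgets $2$ and $1$. Player $1$ earns $2/3$ when all three seeds are distinct, and $(3 + 2\varepsilon)/(4 + 4\varepsilon) > 2/3$ after moving a seed onto the rival's node. The proof sketch in \cite{JGD} overlooks this move in its case of disjoint seed sets.

\subsection{The General Case}
\label{sec:general}
We now prove the main theorem. Taking $b_1 = \dots = b_m$ below gives Proposition~2 of \cite{JGD}.

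\begin{proposition}
\label{prop:main}
Let $m \geq 2$, let the budgets be arbitrary, and let $0 < \varepsilon < 1/m^2$. The NIG on a directed cycle of length $n \geq 2\beta^2$, with $T = 1$ and $0 < \alpha \leq 1/m - m\varepsilon$, has no equilibrium.
\end{proposition}

The idea is clearest when $\varepsilon$ is negligible. An isolated seed wins two nodes, its own and the next. Moving it just downstream of a rival seed costs its owner a fraction $\alpha$ of a node. However, the two seeds now cover three nodes instead of four, and the node left neutral is worth $1/m > \alpha$ to every player.

\begin{proof}
Let $V = \Z_n$, with edges $(u,u+1)$ of weight one. Put $p = h(\alpha)$, $q = h(1-\alpha)$, and $L = 1 + p + q$. Since $\alpha + \eta \leq 1/m$,
\begin{equation}
\label{eq:ratio}
\frac{p}{q} = \frac{1 - \alpha + \alpha\eta}{\alpha + (1-\alpha)\eta} > \frac{1-\alpha}{\alpha + \eta} > m - 1.
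\end{equation}
A seed $u$ is heard by two nodes. Node $u$ gives it weight $1-\alpha$ and gives the rest to $u-1$. Node $u+1$ gives it weight $\alpha$ and keeps the rest for itself. By \eqref{eq:h},
\begin{equation}
\label{eq:cycle}
P(u) = L - q\,[u-1 \in V_s] - p\,[u+1 \in V_s] \qquad (u \in V_s),
\end{equation}
where a bracket is $1$ if its condition holds and $0$ otherwise.

Fix a player $i$ and any strategies for the rivals, with union $R$. Suppose first that $R \neq \emptyset$. Its at most $\beta - b_i$ nodes cut the cycle into arcs, one of which has length greater than $2\beta$. So there is a $z \in R$ such that $z+1, \dots, z+2b_i$ all lie outside $R$. Let player $i$ reply with
\[
s_i = \{z+1,\ z+3,\ \dots,\ z+2b_i-1\}.
\]
The only adjacent pair of seeds involving $s_i$ is $(z,z+1)$, so \eqref{eq:cycle} gives
\[
P(s_i) \geq b_i L - q, \qquad P(R) \leq (\beta - b_i)L - p.
\]
If $R = \emptyset$, both inequalities hold for any choice of $z$, since $L > p$. By Lemma~\ref{lem:influence} and \eqref{eq:ratio}, the reply achieves
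\[
n\,(m\pi_i - 1) \geq (m b_i - \beta)L + p - (m-1)q > (m b_i - \beta)L.
\]
In an equilibrium, every player $i$ would do at least this well. Summing over $i$ would then give $0 > 0$. \qed
\end{proof}

\subsection{Larger Values of $\varepsilon$}
\label{sec:range}
The proof above uses the smallness of $\varepsilon$ only to obtain $p > (m-1)q$. On a different network, $p > q$ is enough. This subsection is needed only if $\varepsilon$ is prescribed in the range $1/m^2 \leq \varepsilon < 1/m$.

\begin{proposition}
\label{prop:range}
For any $m \geq 2$, any budgets, and any $0 < \varepsilon < 1/m$, there are a network and a value of $\alpha$ for which the NIG with $T = 1$ has no equilibrium.
\end{proposition}

\begin{proof}
The utilities and Lemma~\ref{lem:influence} make sense for any stochastic matrix $C = (c^u_v)$. It suffices to find such a matrix with zero diagonal and no equilibrium. Indeed, there are finitely many profiles and utilities are continuous in $C$. So, for small $\delta > 0$, the matrix with entries $\gamma_{vu} = (1-\delta)c^u_v + \delta/n$ has no equilibrium either. It is the matrix $\Gamma$ of the complete digraph with $\alpha = 1 - \delta/n$ and $w(u,v) = \gamma_{vu}/\alpha$ for $u \neq v$.

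Take $N = 2\beta^2$ \emph{hubs}, indexed by $\Z_N$, and let hub $u$ give weight one to hub $u-1$. For each unordered pair of distinct hubs, add two \emph{listeners}. A listener gives weight $2/3$ to the hub of the pair that it favors, and $1/3$ to the other. Both listeners of a pair $\{u,u+1\}$ favor $u+1$. For every other pair, the two listeners favor different hubs.

Put $p = h(1/3)$ and $q = h(2/3)$, so that $p/q = (2+\eta)/(1+2\eta) > 1$. Listeners have influence zero. Suppose that $k$ hubs are seeded, and let $u$ be one of them. The weights given to $u$ sum to $N$. By \eqref{eq:h}, each unseeded hub adds a further $p+q$ to $P(u)$, except that an unseeded $u+1$ adds $2p$ and an unseeded $u-1$ adds $2q$. Hence, with $L_k = N + (N-k)(p+q)$,
\[
P(u) = L_k + (p-q)\bigl([u-1 \in V_s] - [u+1 \in V_s]\bigr).
\]
The brackets cancel when we sum over the seeded hubs, so $P(V_s) = kL_k$.

If the rivals of player $i$ seed any hub then, as before, they seed a hub $z$ followed by at least $b_i + 1$ hubs that they leave free. The reply $s_i = \{z+1, \dots, z+b_i\}$ has $P(s_i) = b_i L_k + p - q$, where $k \leq \beta$ counts the hubs seeded after the reply. Lemma~\ref{lem:influence} gives
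\[
n\,(m\pi_i - 1) = mP(s_i) - P(V_s) = (m b_i - k)L_k + m(p-q).
\]
If the rivals seed no hub, choose $z$ arbitrarily. The term $m(p-q)$ is then absent, but $k = b_i < \beta$. Now
\[
(m b_i - k)L_k - (m b_i - \beta)L_\beta = (\beta - k)\bigl(N + (N - k - \beta + m b_i)(p+q)\bigr),
\]
and the second factor is positive because $N \geq 2\beta$. In both cases, therefore, the reply achieves $n\,(m\pi_i - 1) > (m b_i - \beta)L_\beta$. Summing over $i$ at an equilibrium would again give $0 > 0$. \qed
\end{proof}

\section{Discussion and Future Work}
\label{sec:discussion}
For small $\varepsilon$ and $\alpha$, one averaging step on a long directed cycle is enough to rule out equilibrium. The proof is short because it only bounds the rivals' influence from above, so shared seeds and unspent budgets need no separate analysis. The price is a larger example: our cycle has $2\beta^2$ nodes, while the network of \cite{JGD} has size linear in $\beta$. We have not revisited the results of \cite{JGD} on computing best responses.

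The ingredients have precedents in other models. Settling beside a rival, on the better side, goes back to Hotelling \cite{Hotelling}. Boppana \emph{et al.} \cite{Boppana} show that giving the circle a direction can destroy the pure equilibria of a Voronoi game in which each player has their own set of sites. Ruling out equilibrium by beating every strategy is a standard device, used for example by Anantharam and Baccelli \cite{AB} in a two-player location game. Lemma~\ref{lem:influence} resembles Karmakar's decomposition of cascade payoffs into the territories of seeds \cite{Karmakar}. Proposition~\ref{prop:consensus}(ii) parallels the result of Ben-Porat and Tennenholtz \cite{BPT} that a multi-unit Hotelling game has no pure equilibrium when one player owns more than half of the facilities. Grabisch \emph{et al.} \cite{Grabisch} study a different two-player DeGroot game, in which the existence of pure equilibria also depends on the network.

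We leave open whether every NIG at consensus with three or more players and \emph{equal} budgets has an equilibrium. The argument of \cite{JGD} does not settle this, since it makes no use of equal budgets. It would also be interesting to determine the smallest network without an equilibrium for a given budget profile.

\end{document}
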